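# A short proof of the sure screening property for ultrahigh-dimensional binary classification via linear projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lai, Wang, Song and Zhou built a feature screening index from Fisher's linear projection and established its sure screening property. We give a short, self-contained proof of their theorem under the same conditions: independent and identically distributed observations, uniformly sub-Gaussian predictors and, for retaining the active predictors, a minimum signal of order $n^{-\kappa}$ with $0\le\kappa<1/2$. An elementary inequality bounds the error of a within-class variance by five centered sample means, so no truncation, U-statistics or estimates of random denominators are needed. The resulting tail bound $80p\exp(-bn^{1-2\kappa})$ is stronger than the original one, and the constant $b$ does not depend on the class probabilities.

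**Keywords:** ultrahigh-dimensional data; linear projection; within-class variance; feature screening; sure screening property

**Mathematics Subject Classification:** 62H30, 62F07

## 1. Introduction

In many classification problems, the number $p$ of predictors is far larger than the sample size $n$, and linear discriminant analysis (LDA) cannot be applied directly. Feature screening ranks the predictors by a simple index and discards those with small values. The basic guarantee for such a procedure is the sure screening property of Fan and Lv [1]: with probability tending to one, no active predictor is discarded.

Lai et al. [2] derived a screening index for binary classification from the score of Fisher's criterion. Their main result, Theorem 1 of [2], is its sure screening property. The proof follows the truncation method of Li et al. [3]. It splits one of the four components of the index into a bounded part and a tail part, treats the other three by analogy, and combines them as in Liu et al. [4]. It also replaces the sample class means by the population class means. The error of this replacement is dropped for large $n$ in display (2) of the Appendix of [2], without a probability bound.

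Other work gives related tools. Li et al. [5] obtained the exponent $n^{1-2\kappa}$, without truncation, for indexes formed from finitely many U-statistics by arithmetic operations with nonzero denominators. Their approach is the closest alternative that we know. Applied to the present index, it requires estimates for ratios whose denominators are the class proportions, and its constants depend on a lower bound for the class probabilities. The conditions of [2] contain no such bound. Abramovich and Pensky [6] and Wang et al. [7] bounded the error of the pooled within-class covariance for Gaussian classes with a common covariance matrix.

In this paper, we prove the theorem of [2], under its sub-Gaussian and minimum signal conditions, from the inequalities of Jensen and Markov. First, the analysis of variance identity reduces all four components to one object, the within-class variance of a scalar variable. Second, the effect of estimating the class means is bounded by the inequality
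$$
x^2\le \sigma|x|+|q-\sigma^2|\qquad\text{whenever } x^2\le q \text{ and } \sigma\ge0. \tag{1.1}
$$
In the application, $x$ and $q$ are averages over one class, and multiplying by the class proportion cancels every random denominator on the right. Third, the terms that remain are ordinary sample means, to which a single Chernoff bound applies. The use of (1.1) is the step that we have not seen elsewhere; the other ingredients are classical.

Section 2 recalls the index and states the results. Section 3 gives two examples that show their scope, and Section 4 concludes. The Appendix contains the complete proofs.

## 2. Linear projection feature screening

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\ldots,X_p)^\top$ and $Y\in\{1,2\}$. The dimension and the law of $(\mathbf X,Y)$ may depend on $n$. Write $I_j=I(Y=j)$, and let $n_j$ be the number of observations in class $j$. The sample mean of $X_k$ is $\bar X_k$, and its sample mean in class $j$ is $\bar X_{jk}$. An empty class contributes zero to every sum.

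### 2.1. Screening method

As in [2], $X_1$ is a fixed predictor that is known to be active and is always kept. Put
$$
E_{k1}=\sum_{j=1}^2\sum_{i:Y_i=j}(X_{ik}-\bar X_{jk})(X_{i1}-\bar X_{j1}),\qquad
B_{k1}=\sum_{j=1}^2n_j(\bar X_{jk}-\bar X_k)(\bar X_{j1}-\bar X_1).
$$
The screening index and its population version are
$$
\hat\omega_k^*=n^{-2}(E_{11}B_{k1}-B_{11}E_{k1}),\qquad \omega_k^*=T_{11}T_{12}-T_{21}T_{22}.
$$
With $W_k=E\{\operatorname{Cov}(X_k,X_1\mid Y)\}$ and $S_k=\operatorname{Cov}(X_k,X_1)$, the law of total covariance expresses the quantities in (2.7) of [2] as
$$
T_{11}=W_1,\qquad T_{12}=S_k-W_k,\qquad T_{21}=S_1-W_1,\qquad T_{22}=W_k.
$$
The sample versions of $W_k$ and $S_k$ are $\hat W_k=E_{k1}/n$ and
$$
\hat S_k=\frac1n\sum_{i=1}^n(X_{ik}-\bar X_k)(X_{i1}-\bar X_1)=\frac{E_{k1}+B_{k1}}n .
$$
Substitution gives
$$
\hat\omega_k^*=\hat W_1\hat S_k-\hat S_1\hat W_k,\qquad \omega_k^*=W_1S_k-S_1W_k. \tag{2.1}
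$$

Let $\boldsymbol\beta$ be the population Fisher direction. For a threshold $c_n$, the active set and its estimate are
$$
\mathcal A=\{2\le k\le p:\beta_k\ne0\},\qquad \hat{\mathcal A}_{c_n}=\{2\le k\le p:|\hat\omega_k^*|\ge c_n\},
$$
and $s_n=|\mathcal A|$. The index $1$ is left out of both sets. The statements of [2] must also be read in this way, since $\omega_1^*=0$ and only $k\ge2$ is screened there. The population-level centering, scaling and residualization used in [2] play no role below; $\mathbf X$ denotes the vector from which the index is computed.

### 2.2. Sure screening property

We use the two conditions of [2]. The first is written for a single exponent, which is an equivalent form. The second is weakened by allowing either sign.

- C1. There are constants $s_0>0$ and $K<\infty$ such that $E\exp(s_0X_k^2)\le K$ for all $n$ and all $1\le k\le p$.
- C2. There are constants $c>0$ and $0\le\kappa<1/2$ such that $|\omega_k^*|\ge2cn^{-\kappa}$ for all $k\in\mathcal A$.

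**Theorem 1.** *(Sure Screening Property) Assume C1, and let $c>0$ and $0\le\kappa<1/2$. There is a constant $b>0$, depending only on $c$, $s_0$ and $K$, such that for every $n$,*
$$
P\Big(\max_{1\le k\le p}|\hat\omega_k^*-\omega_k^*|\ge cn^{-\kappa}\Big)\le80p\exp(-bn^{1-2\kappa}). \tag{2.2}
$$
*If C2 also holds with these $c$ and $\kappa$, and $c_n=cn^{-\kappa}$, then*
$$
P(\mathcal A\subset\hat{\mathcal A}_{c_n})\ge1-80s_n\exp(-bn^{1-2\kappa}). \tag{2.3}
$$

**Theorem 2.** *(Model Size) Assume C1, and let $c_n=c_3n^{-\kappa}$ with $c_3>0$ and $0\le\kappa<1/2$. There is a constant $b'>0$, depending only on $c_3$, $s_0$ and $K$, such that*
$$
P\Big(|\hat{\mathcal A}_{c_n}|\le\frac{2n^\kappa}{c_3}\sum_{k=1}^p|\omega_k^*|\Big)\ge1-80p\exp(-b'n^{1-2\kappa}). \tag{2.4}
$$

**Remark 1.** Theorem 1 of [2] bounds the failure probabilities in (2.2) and (2.3) by $O(pR_n)$ and $O(s_nR_n)$, respectively, where
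$$
R_n=2\exp(-c_1n^{1-2\gamma-2\kappa})+2n\exp(-c_2n^\gamma),\qquad 0<\gamma<\tfrac12-\kappa.
$$
Taking $c_1=b$ and any $c_2>0$, we have $\exp(-bn^{1-2\kappa})\le R_n$. Hence Theorem 1 above contains that theorem for every admissible $\gamma$. In the same way, (2.4) contains Theorem 2 of [2]. The best choice of $\gamma$ in $R_n$ allows $\log p=o(n^{(1-2\kappa)/3})$, whereas (2.2) allows $\log p=o(n^{1-2\kappa})$.

## 3. Examples

The following examples are not needed for the proofs. In both, $\mathbf X$ has independent standard normal coordinates. Thus C1 holds, $S_1=1$, and $S_k=0$ for $k\ge2$.

**Example 1 (Rare Class):** Fix $0<\kappa<1/2$. For $n\ge2$, let $Y=1$ exactly when $X_1+X_2>2a_n$, where $a_n\to\infty$ is chosen so that $P(Y=1)=n^{-\kappa}$. The Fisher direction is proportional to $(1,1,0,\ldots,0)^\top$, so $\mathcal A=\{2\}$. By symmetry, $E(X_1\mid Y)=E(X_2\mid Y)$, and this common value is at least $a_n$ on class 1. For large $n$, (2.1) gives
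$$
\omega_2^*=S_2-W_2=E\{E(X_1\mid Y)^2\}\ge a_n^2n^{-\kappa},
$$
so C2 holds. The conditions therefore allow a class probability to tend to zero and a class mean to diverge. Theorem 1 covers this case with no change in its constants.

**Example 2 (Sharpness of the Exponent):** Let $Y=1$ exactly when $X_1>0$, so that $\omega_2^*=0$. Put $\hat D=\hat S_1-\hat W_1$, $u_i=\bar X_{Y_i1}-\bar X_1$ and $v_i=X_{i1}-\bar X_{Y_i1}$. Then
$$
\hat\omega_2^*=\frac1n\sum_{i=1}^nX_{i2}(\hat W_1u_i-\hat Dv_i).
$$
The vectors $u$ and $v$ are orthogonal, with squared lengths $n\hat D$ and $n\hat W_1$. Given $X_{11},\ldots,X_{n1}$, the index is therefore centered normal with variance $\hat W_1\hat D\hat S_1/n$. By the law of large numbers, $\hat W_1\hat D\hat S_1\to(1-2/\pi)(2/\pi)>1/9$ in probability. With $\Phi$ the standard normal distribution function, it follows that for large $n$,
$$
P(|\hat\omega_2^*-\omega_2^*|\ge cn^{-\kappa})\ge\Phi(-3cn^{1/2-\kappa})\ge\exp(-5c^2n^{1-2\kappa}).
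$$
Thus the power $1-2\kappa$ in (2.2) cannot be increased.

## 4. Conclusions

Under C1 and C2, the sure screening property of the linear projection index follows from one deviation bound for a within-class variance. Inequality (1.1) reduces that bound to five sample means and accounts fully for the estimation of the class means. The argument has no truncation level and needs no separate treatment of small or empty classes. It also gives the best possible power of $n$ in (2.2).

## Appendix: Technical proofs

Write $P_nZ=n^{-1}\sum_{i=1}^nZ_i$ for the mean of $n$ independent copies of $Z$. Lemma 1 is the classical Bernstein–Chernoff bound, proved here for completeness. Identity (2) below is standard (see, e.g., [6]), as is the passage from variances to covariances by polarization (see, e.g., Bickel and Levina [8]). The deductions of (2.3) and (2.4) from a deviation bound are the usual ones, as in [2].

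**Lemma 1.** *If $Ee^{|Z|}\le2K$ and $0<t\le4K$, then $P(|P_nZ-EZ|\ge t)\le2\exp\{-nt^2/(8K)\}$.*

*Proof.* For $|\lambda|\le1$, comparing power series gives $e^{\lambda z}\le1+\lambda z+\lambda^2e^{|z|}$. Taking expectations and using $1+x\le e^x$, we get $Ee^{\lambda(Z-EZ)}\le e^{2K\lambda^2}$. By Markov's inequality, each of the two tails has probability at most $\exp(2nK\lambda^2-n\lambda t)$ for $0<\lambda\le1$. Take $\lambda=t/(4K)$. $\square$

For a real variable $U$ observed together with $Y$, define the within-class variances
$$
V(U)=E\{\operatorname{Var}(U\mid Y)\},\qquad \hat V(U)=\frac1n\sum_{j=1}^2\sum_{i:Y_i=j}(U_i-\bar U_j)^2,
$$
where $\bar U_j$ is the sample mean of $U$ in class $j$.

**Lemma 2.** *Let $Y$ be any label with values in $\{1,2\}$, possibly constant. If $Ee^{4U^2}\le K$ and $0<t\le4K$, then*
$$
P(|\hat V(U)-V(U)|\ge5t)\le10\exp\{-nt^2/(8K)\}.
$$

*Proof.* Put $m=E(U\mid Y)$, $r=U-m$ and $\sigma=\{E(r^2\mid Y)\}^{1/2}$. Since $r^2\le(4U^2+4m^2)/2$, Jensen's inequality gives
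$$
Ee^{\sigma^2}\le Ee^{r^2}\le\tfrac12\big(Ee^{4U^2}+Ee^{4m^2}\big)\le K. \tag{1}
$$
For a nonempty class $j$, let $x_j$ and $q_j$ be the sample means of $r$ and $r^2$ in that class, and let $\sigma_j$ be the value of $\sigma$ there. As $m$ is constant on each class,
$$
\hat V(U)-V(U)=P_nr^2-Er^2-\sum_{j}\frac{n_j}nx_j^2. \tag{2}
$$

Inequality (1.1) holds because $x^2\le\sigma|x|$ when $|x|\le\sigma$, and otherwise
$$
x^2\le q\le\sigma^2+|q-\sigma^2|\le\sigma|x|+|q-\sigma^2|.
$$
Since $x_j^2\le q_j$, we may apply it to $(x_j,q_j,\sigma_j)$. Multiplying by $n_j/n$ and using (2), we obtain
$$
|\hat V(U)-V(U)|\le|P_nr^2-Er^2|+\sum_{j=1}^2\Big(\big|P_n(\sigma rI_j)\big|+\big|P_n\{(r^2-\sigma^2)I_j\}\big|\Big). \tag{3}
$$
The variables $\sigma rI_j$ and $(r^2-\sigma^2)I_j$ have mean zero given $Y$. Hence each of the five terms on the right of (3) has the form $|P_nZ-EZ|$. In each case $|Z|\le\max(r^2,\sigma^2)$, so $Ee^{|Z|}\le2K$ by (1). Lemma 1 and a union bound finish the proof. $\square$

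**Proof of Theorem 1.** We show that for every $k$,
$$
P(|\hat\omega_k^*-\omega_k^*|\ge cn^{-\kappa})\le80\exp(-bn^{1-2\kappa}). \tag{4}
$$
Multiplying $\mathbf X$ by $\sqrt{s_0}/2$ and $c$ by $s_0^2/16$ does not change this event, so we may assume $s_0=4$. Enlarging $K$, we may also assume $c\le K^2$. Put $\delta=cn^{-\kappa}/(2K)\le K/2$ and $b=c^2/(3200K^3)$.

By convexity, $U_\pm=(X_k\pm X_1)/2$ satisfy $Ee^{4U_\pm^2}\le K$. Moreover, $\hat W_k=\hat V(U_+)-\hat V(U_-)$ and $W_k=V(U_+)-V(U_-)$. Lemma 2 with $t=\delta/10$ yields
$$
P(|\hat W_k-W_k|\ge\delta)\le20\exp(-bn^{1-2\kappa}),\qquad 1\le k\le p.
$$
The same bound holds for $\hat S_k-S_k$, which is the case of a constant label.

Thus, outside an event of probability at most $80\exp(-bn^{1-2\kappa})$, each of $\hat W_1,\hat W_k,\hat S_1,\hat S_k$ differs from its population value by less than $\delta$. By the Cauchy–Schwarz inequality, the population values are at most $\max_lEX_l^2\le K/4$ in absolute value. Hence (2.1) gives
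$$
|\hat\omega_k^*-\omega_k^*|<2\delta(K/2+\delta)\le2K\delta=cn^{-\kappa},
$$
which proves (4).

Summing (4) over $1\le k\le p$ gives (2.2). Under C2, an index $k\in\mathcal A$ can be missing from $\hat{\mathcal A}_{c_n}$ only if the event in (4) occurs. Summing (4) over $k\in\mathcal A$ gives (2.3). $\square$

**Proof of Theorem 2.** Apply (2.2) with $c=c_3/2$. With the probability stated in (2.4), every $k\in\hat{\mathcal A}_{c_n}$ satisfies $|\omega_k^*|\ge c_n/2$, and then $|\hat{\mathcal A}_{c_n}|\,c_n/2\le\sum_{k=1}^p|\omega_k^*|$. $\square$
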